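# The minimal sample size for global testing in binary regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to test the global null hypothesis in binary regression with $p$ covariates, when the fixed design matrix may be chosen freely. The alternative is that of Mukherjee, Pillai and Lin (2015): at least $p^{1-\alpha}$ coefficients are nonzero, with arbitrary signs and magnitudes at least $A$. For every symmetric link and every fixed $\alpha\in(0,1]$, the smallest sample size at which some design and some $A$ permit detection is
$$p+\frac{p}{\log_2p}+\Theta\Big(\frac{p\log\log p}{(\log p)^2}\Big).$$
In particular, with at most $p+p/\log_2p$ observations, every test on every design is asymptotically powerless at every signal strength. For smooth log-concave links, including the logistic and probit links, $p+(1+o(1))p/\log_2p$ observations also suffice to attain the detection boundaries of the one-way layout with $r$ replicates, which uses $pr$ observations. In the sparse regime we attain its sharp constant with a binary design having $r$ ones per column, provided $\log p\ll r=p^{o(1)}$. In the dense regime we attain its rate with a real design having the same column norms.

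## 1. Introduction

Detection boundaries for Gaussian linear regression are well understood [Ingster, Tsybakov and Verzelen (2010), Arias-Castro, Candès and Plan (2011)]. In that model $p$ observations suffice to detect every sufficiently large coefficient vector in $\mathbb R^p$, since one may use the identity design.

Mukherjee, Pillai and Lin (2015), henceforth MPL, showed that binary responses behave differently. Consider their ANOVA$(r)$ design, which observes each of $p$ coefficients $r$ times, and alternatives with at least $k=p^{1-\alpha}$ nonzero coefficients of magnitude at least $A$. If $r=1$, no value of $A$ permits detection. If $r\ge2$ and $\alpha<1/2$, the boundary is $A^2\asymp\sqrt p/(kr)$. If $\alpha>1/2$, no value of $A$ permits detection when $r\ll\log p$, and for $r\gg\log p$ the boundary is $A^2=2\rho^*_{\rm binary}(\alpha)\log p/r$. Here, with $\theta$ the link,
$$\rho^*_{\rm binary}(\alpha)=\frac{\rho^*(\alpha)}{4\theta'(0)^2},\qquad 
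\rho^*(\alpha)=\begin{cases}\alpha-\frac12,&\frac12<\alpha<\frac34,\\ (1-\sqrt{1-\alpha})^2,&\frac34\le\alpha\le1.\end{cases}$$

All their positive results for two-sided alternatives, including those for weakly correlated designs, require $n\ge2p$ in the dense regime and $n\gg p\log p$ in the sparse regime. Their impossibility results at arbitrary signal strength require a sparse design. This leaves open how much of the cost is due to the designs and how much to the binary response.

The main contribution of this paper is to answer that question by optimizing over all designs. The unavoidable cost of a binary response is $(1+o(1))p/\log_2p$ observations beyond $p$, whatever the symmetric link and the value of $\alpha\in(0,1]$. The result has two parts.

First, the failure of the identity design extends to every real matrix with at most $p+p/\log_2p$ rows (Theorem 3.1). The bound is nonasymptotic and assumes nothing about sparsity, coherence or rank.

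Second, a further $O(p\log\log p/(\log p)^2)$ rows suffice (Theorem 6.4). For smooth log-concave links the transition is abrupt. Below the threshold, no lower bound on $\|X\beta\|_2$ guarantees detection on any design of rank $p$. Just above it, there is an orthogonal design on which $\|X\beta\|_2^2\ge\sqrt p\,(\log_2p)^{22}$ suffices. Up to the logarithmic factor, no design of rank $p$ does better with any number of rows (Theorem 6.1). For these links we also attain the dense boundary of MPL, and their sharp sparse boundary when $\log p\ll r=p^{o(1)}$, with $p+(1+o(1))p/\log_2p$ rows in place of $pr$ (Corollary 6.2 and Theorem 6.3).

The closest earlier result on sample size is the count of linearly separable labelings by Cover (1965). It implies that designs in general position need $(2-o(1))p$ rows (Remark 3.3), so optimal designs are necessarily degenerate. Separability also governs the existence of the logistic maximum likelihood estimator [Candès and Sur (2020)]. Hyperplane arrangements enter the worst-case analysis of the likelihood ratio statistic by Chardon, Pathak and Zhivotovskiy (2026). Ma, Cai and Li (2021) study global testing for random designs and alternatives with few nonzero coefficients, where $n\ll p$ is possible. To our knowledge, the minimal sample size over fixed designs has not been determined before.

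Several of our tools come from elsewhere. The lower bound combines the base packing theorem of Edmonds (1965), a sampling argument of the kind used by Karger (1998), and a form of the deletion–restriction recursion of Winder (1966) and Zaslavsky (1975). Our designs have many short parity constraints and a few global ones, as do locally recoverable codes [Gopalan et al. (2012)]. The global constraints come from expanders [Sipser and Spielman (1996)] or from the subspaces of Kashin (1977) and Garnaev and Gluskin (1984). One of our tests is a version of Higher Criticism [Donoho and Jin (2004)], discretized as in MPL.

Section 2 sets up the problem and Section 3 gives the lower bound. Sections 4 and 5 introduce the designs and tests, and Section 6 states their performance. Section 7 discusses what remains open. Proofs are collected in the Appendix.

## 2. Preliminaries

Let $X\in\mathbb R^{n\times p}$ be a fixed matrix with rows $x_i^t$. We observe independent $y_i\in\{0,1\}$ with
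$$\mathbb P_\beta(y_i=1)=\theta(x_i^t\beta).$$
Throughout, $\theta$ is a fixed distribution function satisfying $\theta(x)+\theta(-x)=1$. We test $H_0:\beta=0$ against
$$H_1:\ \beta\in\Theta_k^A=\{\beta:\ \|\beta\|_0\ge k,\ |\beta_j|\ge A\text{ whenever }\beta_j\ne0\}.$$
In asymptotic statements, $p\to\infty$ and $k=\lceil p^{1-\alpha}\rceil$ with $\alpha\in(0,1]$ fixed, unless stated otherwise. The risk of a test $T$ is
$$\operatorname{Risk}(T)=\mathbb P_0(T=1)+\sup_{\beta\in\Theta_k^A}\mathbb P_\beta(T=0).$$
A sequence of tests is *asymptotically powerful* if its risk tends to $0$, and *asymptotically powerless* if the limit inferior of its risk is at least $1$. We use the same terms for other alternatives.

The *minimal sample size* $n_{\min}(p,k)$ is the least $n$ for which some $X\in\mathbb R^{n\times p}$, some $A<\infty$ and some test have risk at most $1/2$.

We call $\theta$ *regular* if it is log-concave, is twice continuously differentiable near $0$, and has $\theta'(0)>0$. The logistic and probit links are regular.

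### 2.1. Notation

We write $L=\log_2p$, $f=2\theta-1$, $a=2\theta'(0)$ and $\phi(x)=\min(x^2,1)$. Put $z_i=2y_i-1$, $\eta=X\beta$ and $\mu_i=\mathbb E_\beta z_i=f(\eta_i)$. The operator norm is $\|\cdot\|$. Positive constants $c,C$ depend at most on $\theta$ and may change from line to line. All constructions are for sufficiently large $p$.

## 3. Small samples and nondetectability of signals

**Theorem 3.1.** *Let $X$ be any real $n\times p$ matrix, let $1\le k\le p$ and let $A>0$. Put $d=(n-p)_++k$ and $\ell=\lfloor p/d\rfloor$. If $\ell\ge2$, every test satisfies*
$$\operatorname{Risk}(T)\ge(1-2^{1-\ell})^d.$$
*Consequently, if $k=\lceil p^{1-\alpha}\rceil$ and, for some fixed $\varepsilon\in(0,1)$,*
$$n\le p+\frac pL+(1-\varepsilon)\frac{p\log_2L}{L^2},\tag{3.1}$$
*then all tests are asymptotically powerless, for every sequence of designs and signal strengths.*

The idea is as follows. A linear dependence among $\ell$ rows prevents a very strong signal from producing two of the $2^\ell$ sign patterns on those rows. If there are $d$ disjoint dependences and $d2^{-\ell}$ is small, pure noise is also unlikely to produce a forbidden pattern. It can then be imitated by a strong signal. The next proposition shows that overlapping dependences cannot forbid more patterns than disjoint ones.

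**Proposition 3.2.** *Suppose the vectors $(h_i)_{i\in S}$ span a real space of dimension $\rho$ and contain $\ell\ge2$ disjoint bases of it. Let $\epsilon$ be uniform on $\{-1,1\}^S$. With probability at least $(1-2^{1-\ell})^\rho$, there is $\eta\in\mathbb R^S$ such that $\sum_i\eta_ih_i=0$ and $\epsilon_i\eta_i>0$ for all $i$.*

Equality holds when the vectors are $\ell$ copies of one basis.

**Remark 3.3.** If the rows of $X$ are in general position, the proportion of sign patterns of the form $\operatorname{sign}(X\beta)$ is $\mathbb P\{\operatorname{Bin}(n-1,1/2)\le p-1\}$ [Cover (1965)]. Step 3 of the proof of Theorem 3.1 then shows that all tests are asymptotically powerless when $n\le(2-\varepsilon)p$.

## 4. Design matrices

A *parity block* is a set $B$ of rows, together with signs $(\sigma_i)_{i\in B}$, such that $\sum_{i\in B}\sigma_ix_i=0$. Each of our designs has at most $p$ disjoint parity blocks, of size at most
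$$b=\lfloor L-2\log_2w\rfloor,\tag{4.1}$$
where the parameter $w=p^{o(1)}$ is specified below. These blocks account for almost all rows beyond the first $p$, and they reveal signals that affect many observations. A much smaller number of further rows handles the remaining signals.

For a binary matrix and a set $J$ of columns, call a row *private* to $j\in J$ if $j$ is the only column of $J$ with a one in that row.

**Lemma 4.1.** *Let $\nu$ be an integer with $L\le\nu=p^{o(1)}$, and put $s_0=p/(2\nu^2L^2)$. There is a binary matrix $F_\nu$ with $p$ columns and at most $p/L^2$ rows such that:*

1. *each column has $\nu$ ones, and each row has at most $3\nu L^2$ ones;*
2. *in every set $J$ of at most $s_0$ columns, at least half of the columns have at least $\nu-9L$ private rows.*

We call the columns in part 2 *good*.

**Definition 4.2 (Pooled design).** Let $r$ be an integer with $\log p\ll r=p^{o(1)}$. Put $\nu=r-2$ and $w=r^3L^6$. Partition $\{1,\dots,p\}$ into $\lceil p/(b-1)\rceil$ groups of size at most $b-1$, and let the rows of $\Pi$ be the indicators of the groups. Define
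$$\operatorname{POOL}(r)=\begin{pmatrix}I_p\\ \Pi\\ F_\nu\end{pmatrix}.$$
Each group gives a parity block, consisting of its identity rows with sign $+1$ and its row of $\Pi$ with sign $-1$.

This matrix is binary and has exactly $r$ ones per column, as does ANOVA$(r)$. Since $b=L-O(\log r)$, its number of rows is
$$n=p+\frac pL+O\Big(\frac{p\log r}{L^2}\Big)=p+(1+o(1))\frac pL.\tag{4.2}$$

For the second design put $w=L^{22}$, $g=\lfloor p/L^2\rfloor$ and
$$n=\Big\lceil\frac{(p+g+1)b}{b-1}\Big\rceil=p+\frac pL+O\Big(\frac{p\log L}{L^2}\Big).\tag{4.3}$$

**Lemma 4.3.** *There is a $g\times n$ matrix $G$ with unit columns such that $\Gamma=G^tG-I_n$ satisfies*
$$\|\Gamma\|\le CL^2,\qquad \max_{i,j}\Gamma_{ij}^2\le\frac{CL^3}p,$$
*and $\|\eta\|_2^2\le CL^3\|\eta\|_1^2/p$ for every $\eta\in\ker G$.*

**Definition 4.4 (Orthogonal parity design).** Partition $\{1,\dots,n\}$ into $\lceil n/b\rceil$ blocks of size at most $b$. Let $\mathcal V$ consist of the vectors in $\ker G$ that sum to zero on every block. Then $\dim\mathcal V\ge n-\lceil n/b\rceil-g\ge p$. Let $U$ be any $n\times p$ matrix with orthonormal columns in $\mathcal V$. The blocks are parity blocks of $U$, with all signs $+1$.

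## 5. Tests

None of the tests requires knowledge of $\alpha$, $A$ or $\theta$. To *combine* tests means to reject when any of them rejects.

### 5.1. The Parity Test

For each parity block put $V_B=\prod_{i\in B}(1+\sigma_iz_i)$. The Parity Test rejects when
$$T_{\rm P}=\sum_B(1-V_B)>\frac{Lp}w.$$
Thus it rejects when too few blocks display the pattern $\sigma$. Let $D=\sum_B\sum_{i\in B}\phi(\eta_i)$.

**Lemma 5.1.** *The Parity Test has type I error at most $L^{-2}$. Its type II error at $\beta$ is at most $L^{-2}$ in either of the following cases:*

1. *$\mathbb E_\beta V_B\le1$ for all $B$, and $\mathbb E_\beta T_{\rm P}\ge2Lp/w$;*
2. *$\theta$ is regular, $p$ is sufficiently large, and $D\ge L^3p/w$.*

### 5.2. The Moment Test

This test is for the design $U$. Let $\mathsf e_j$ be the $j$th elementary symmetric polynomial, and let $u^{(i)}=(\Gamma_{i1}z_1,\dots,\Gamma_{in}z_n)$. Define
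$$T_2=z^t\Gamma z,\qquad T_4=24\sum_{i=1}^n\mathsf e_4(u^{(i)}).$$
The Moment Test rejects when $\max(-T_2,T_4)>L^9\sqrt p$.

If $f$ were linear, we would have $\mathbb E_\beta T_2=-\|\mu\|_2^2$. The nonlinearity of $f$ can cancel this drift, but we show that doing so creates a drift in $T_4$ or $T_{\rm P}$.

### 5.3. The Higher Criticism Test

This test is for POOL$(r)$. Let $W_j$ be $\nu^{-1/2}$ times the sum of $z_i$ over the rows of $F_\nu$ that have a one in column $j$. Put
$$S(\tau)=\sum_{j=1}^p\mathbf 1\{|W_j|>\tau\},\qquad q(\tau)=\mathbb P_0(|W_1|>\tau),\qquad N=3\nu^2L^2.$$
The test rejects if, for some integer $1\le\tau\le\lceil2\sqrt{\log p}\,\rceil$,
$$S(\tau)-pq(\tau)>L\sqrt{Npq(\tau)}.$$

## 6. Detection boundaries near the minimal sample size

### 6.1. Dense regime $(\alpha\le\frac12)$

We begin with a result that places no sparsity condition on $\beta$.

**Theorem 6.1.** *Let $\theta$ be regular, and consider the alternative $\|X\beta\|_2^2\ge R_p$, where $R_p>0$.*

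1. *If $X$ has rank $p$ and (3.1) holds, all tests are asymptotically powerless, however large $R_p$ is.*
2. *If $X$ has rank $p$ and $R_p\ll\sqrt p$, all tests are asymptotically powerless, however large $n$ is.*
3. *If $X$ is a positive multiple of $U$, so that $n$ is given by (4.3), and $R_p\ge L^{22}\sqrt p$, then the combined Parity and Moment Test is asymptotically powerful.*

The design $\sqrt r\,U$ has the same Gram matrix as ANOVA$(r)$, and part 3 gives the dense boundary of MPL up to a logarithmic factor. A few more rows remove that factor, at the cost of orthogonality.

**Corollary 6.2.** *Let $\theta$ be regular, $0<\alpha\le1/2$ and $r=r(p)>0$. There is a real design with squared column norms $r$ and $p+p/L+O(p\log L/L^2)$ rows on which some test is asymptotically powerful whenever $A^2\ge\sqrt p/(kr)$.*

### 6.2. Sparse regime $(\alpha>\frac12)$

**Theorem 6.3.** *Let $\theta$ be regular, $1/2<\alpha\le1$ and $\log p\ll r=p^{o(1)}$. Let $X=\operatorname{POOL}(r)$ and $A=\sqrt{2t\log p/r}$ with fixed $t>\rho^*_{\rm binary}(\alpha)$. Then the combined Parity and Higher Criticism Test is asymptotically powerful.*

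By (4.2), this reduces the sample size in Theorem 6.10 of MPL by a factor $(1+o(1))r$, with the same column weights and the same signal strength.

### 6.3. The minimal sample size

For strong signals no regularity of the link is needed.

**Theorem 6.4.** *For every symmetric link and every fixed $\alpha\in(0,1]$,*
$$(1-o(1))\frac{p\log_2L}{L^2}\ \le\ n_{\min}(p,k)-p-\frac pL\ \le\ (24+o(1))\frac{p\log_2L}{L^2}.$$
*The upper bound is attained, with risk tending to zero, by $\operatorname{POOL}(\lceil L^2\rceil+2)$ and any $A$ with $\theta(-A)\le1/p$.*

**Remark 6.5.** The phenomenon persists when dense vectors are excluded. Suppose $\theta$ is regular and the alternative also requires $\|\beta\|_0\le K$, where $K\le p$, $K\to\infty$ and $1\le k\ll K/\log K$. Then the minimal sample size is $K+(1+o(1))K/\log_2K$, regardless of $p$.

For the lower bound, apply Theorem 3.1 to the first $K$ columns. For the upper bound, use $U\Phi$, where $U$ is constructed in dimension $K$ and $\Phi$ is a $K\times p$ matrix any $K$ of whose columns are independent. On the alternative, $\|U\Phi\beta\|_2\ge c_\Phi A$ for some $c_\Phi>0$, so Theorem 6.1 applies for large $A$.

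## 7. Discussion

Theorem 6.4 identifies two terms of the minimal sample size and the order of the third. We have not determined the constant in the third term, nor optimized the exponent 22 in Theorem 6.1. The constructions are asymptotic and are not tuned for moderate $p$.

Corollary 6.2 and Theorem 6.3 show that the ANOVA boundaries can be reached with the smallest possible sample size, to second order. They do not assert that these boundaries are the best among all designs with the same column norms.

Log-concavity is essential to our analysis of the Parity Test against weak signals. For heavy-tailed links, bounded design entries and bounded $A$, we do not know whether $p+o(p)$ observations suffice.

## Appendix: Proofs

### A.1. Proof of Proposition 3.2

*Step 1: from random signs to random subsets.* For a convex cone $\mathcal K$ containing $0$ and vectors $u,h$,
$$\mathbf 1\{u\in\mathcal K+\mathbb R_+h\}+\mathbf 1\{u\in\mathcal K-\mathbb R_+h\}=\mathbf 1\{u\in\mathcal K\}+\mathbf 1\{u\in\mathcal K+\mathbb Rh\}.$$
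Indeed, $\{s:u-sh\in\mathcal K\}$ is an interval. It meets both closed half-lines exactly when it contains $0$, and it meets at least one exactly when it is nonempty.

Apply this identity to one index at a time, conditionally on the others. For any fixed $u$ and $I\subset S$ we obtain
$$\mathbb P\Big(u\in\sum_{i\in I}\mathbb R_+\epsilon_ih_i\Big)=\mathbb P\big(u\in\operatorname{span}\{h_i:i\in I'\}\big),\tag{A.1}$$
where $I'$ retains each element of $I$ independently with probability $1/2$.

*Step 2: a random subset spans.* Start with a subspace of codimension $v$, and add each vector of $j$ disjoint bases independently with probability $1/2$. We claim that the whole space is spanned with probability at least $(1-2^{-j})^v$.

This holds for $j=0$, with $0^0=1$. For $j+1$ bases, choose $v$ vectors of the first basis that complete the subspace. After sampling that basis, the codimension is at most the number $Y\sim\operatorname{Bin}(v,1/2)$ of these vectors that were omitted. The claim follows by induction, since $\mathbb E(1-2^{-j})^Y=(1-2^{-j-1})^v$.

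*Step 3: a strictly positive dependence.* Let $B_1$ be one of the bases. Condition on its signs, and take $u=-\sum_{i\in B_1}\epsilon_ih_i$ and $I=S\setminus B_1$. By (A.1) and Step 2, with probability at least $(1-2^{1-\ell})^\rho$ there is a relation
$$\sum_{i\in S}\lambda_i\epsilon_ih_i=0,\qquad \lambda_i\ge0\text{ on }S,\quad\lambda_i=1\text{ on }B_1.$$
Increase every $\lambda_i$ outside $B_1$ by a small positive amount. Since $B_1$ is a basis, a small change of its coefficients restores the relation. All coefficients are now positive, and we take $\eta_i=\lambda_i\epsilon_i$. ∎

### A.2. Proof of Theorem 3.1

On a subspace of $\mathbb R^p$ of dimension at least $k$, at least $k$ coordinate functionals are nonzero. Hence vectors with $\|\beta\|_0\ge k$ are dense in it, and all large multiples of such a vector lie in $\Theta_k^A$.

*Step 1: the kernel.* Let $d_0=\dim\ker X$. If $d_0\ge k$, some $\beta\in\Theta_k^A$ has $\mathbb P_\beta=\mathbb P_0$, so the risk is at least $1$. Assume therefore that $d_0<k$. The range of $X$ has codimension $d_1=n-p+d_0\le d$. Write it as
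$$\Big\{\eta\in\mathbb R^n:\sum_i\eta_ih_i=0\Big\},$$
where $h_1,\dots,h_n$ span $\mathbb R^{d_1}$.

*Step 2: choosing the rows.* Let $\operatorname{rk}(S)$ be the rank of $(h_i)_{i\in S}$. Choose $S\subset\{1,\dots,n\}$ to maximize $|S|-\ell\operatorname{rk}(S)$. Then
$$|S\setminus S'|\ge\ell\{\operatorname{rk}(S)-\operatorname{rk}(S')\}\qquad\text{for all }S'\subset S.$$
By Edmonds (1965), this condition is equivalent to the existence of $\ell$ disjoint bases of $(h_i)_{i\in S}$. Comparison with the full index set also gives
$$|S|-\operatorname{rk}(S)\ge|S|-\ell\operatorname{rk}(S)\ge n-\ell d_1.$$
Hence $\mathcal W=\{\beta:x_i^t\beta=0\text{ for }i\notin S\}$ satisfies
$$\dim\mathcal W=d_0+|S|-\operatorname{rk}(S)\ge p-(\ell-1)d_1\ge d\ge k.$$

*Step 3: imitating the null.* Let $\mathcal E\subset\{-1,1\}^S$ be the set of strict sign patterns of $(X\beta)_S$ with $\beta\in\mathcal W$. Every dependence among $(h_i)_{i\in S}$, extended by zeros, equals $X\beta$ for some $\beta\in\mathcal W$. Proposition 3.2 therefore gives $\mathbb P_0(z_S\in\mathcal E)\ge(1-2^{1-\ell})^d$.

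For $\epsilon\in\mathcal E$, the vectors producing $\epsilon$ form a nonempty open subset of $\mathcal W$. Choose one with $\|\beta\|_0\ge k$. As $M\to\infty$, the vector $M\beta$ eventually lies in $\Theta_k^A$, and $\mathbb P_{M\beta}$ converges to $\mathbb P_0(\,\cdot\mid z_S=\epsilon)$. Thus
$$\sup_{\beta\in\Theta_k^A}\mathbb P_\beta(T=0)\ge\max_{\epsilon\in\mathcal E}\mathbb P_0(T=0\mid z_S=\epsilon)\ge\mathbb P_0(T=0,\ z_S\in\mathcal E).$$
Adding $\mathbb P_0(T=1)$ gives $\operatorname{Risk}(T)\ge\mathbb P_0(z_S\in\mathcal E)$, which proves the first assertion.

Under (3.1), for large $p$ we have $d\le2p/L$ and $\ell\ge L-(1-\varepsilon)\log_2L-2$. The risk is then at least $1-d2^{1-\ell}\ge1-16L^{-\varepsilon}$. ∎

### A.3. Proofs of Lemmas 4.1 and 4.3

*Lemma 4.1.* Take $\nu$ layers, each with $h=\lfloor p/(\nu L^2)\rfloor$ rows. Independently in each layer, each column places a one in a uniformly chosen row. Row weights are binomial with mean between $\nu L^2$ and $\frac32\nu L^2$. By Chernoff's bound, part 1 fails with probability at most $p\exp(-\nu L^2/3)$.

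Fix $J$ of size $s\le s_0$, so that $\nu s\le h$, and reveal its $\nu s$ choices in order. Call a choice a collision if its row was chosen earlier. Each choice is a collision with conditional probability at most $s/h$. With $v=\lceil2L\rceil$, the probability of at least $vs$ collisions is at most
$$\binom{\nu s}{vs}\Big(\frac sh\Big)^{vs}\le\Big(\frac{e\nu s}{vh}\Big)^{vs}\le2^{-vs}\le p^{-2s}.$$
The sum over all nonempty $J$ is at most $\sum_{s\ge1}p^{-s}=o(1)$.

A row chosen $j\ge2$ times accounts for $j-1\ge j/2$ collisions. Hence at most $2vs$ choices of $J$ fall in nonprivate rows. At least half of the columns therefore make at most $4v\le9L$ such choices. ∎

*Lemma 4.3.* Give $G$ independent uniform entries $\pm g^{-1/2}$. For a large absolute constant $C$, each of the following holds with probability at least $3/4$.

- By Hoeffding's inequality and a union bound, $\max_{i,j}\Gamma_{ij}^2\le C\log n/g$.
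- By the norm bound for matrices with independent sub-Gaussian entries, $\|G\|^2\le Cn/g$ [Vershynin (2018), Theorem 4.4.5].
- Every $\eta\in\ker G$ has $\|\eta\|_2^2\le C(\log n/g)\|\eta\|_1^2$.

The last statement follows from Markov's inequality and the $M^*$ bound $\mathbb E\operatorname{diam}(\mathcal T\cap\ker G)\le C\omega(\mathcal T)/\sqrt g$ [Vershynin (2018), Theorem 9.4.2]. Here $\mathcal T$ is the unit $\ell_1$ ball, whose Gaussian width $\omega(\mathcal T)$ is at most $C\sqrt{\log n}$. Since $n\asymp p$ and $g\asymp p/L^2$, the lemma follows. ∎

### A.4. Regular links and the proof of Lemma 5.1

For a regular link and all real $x$,
$$c\phi(x)\le f(x)^2\le C\phi(x),\qquad xf(x)\ge c\phi(x),\qquad |ax-f(x)|^{4/3}\le Cx^2.\tag{A.2}$$
These hold because $f$ is odd, nondecreasing and bounded, with $f(x)=ax+O(x^2)$ near $0$.

The function $ax-\log\{2\theta(x)\}$ is convex. At $0$ it vanishes together with its derivative, and its second derivative is $a^2$ because $\theta''(0)=0$. It is therefore at least $c\phi(x)$, that is,
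$$2\theta(x)\le\exp\{ax-c\phi(x)\}.\tag{A.3}$$
Finally, $\log\theta$ has slope at most $a$ on $[0,\infty)$. Since $\theta\le1$, symmetry shows that $f$ is $2a$-Lipschitz.

We now prove Lemma 5.1. The variables $V_B$ are independent, and $V_B^2=2^{|B|}V_B$. Whenever all their means are at most $1$, (4.1) gives
$$\operatorname{Var}_\beta T_{\rm P}\le p2^b\le p^2/w^2.$$
Under the null all the means equal $1$. Chebyshev's inequality gives the type I bound and case 1.

In case 2 put $D_B=\sum_{i\in B}\phi(\eta_i)\le L$. Since $\sum_{i\in B}\sigma_i\eta_i=0$, (A.3) gives
$$\mathbb E_\beta V_B=\prod_{i\in B}2\theta(\sigma_i\eta_i)\le e^{-cD_B}.$$
Hence $\mathbb E_\beta T_{\rm P}\ge c\sum_B\min(D_B,1)\ge cD/L\ge cL^2p/w$, and case 1 applies. ∎

### A.5. Proof of Theorem 6.1

**Part 1.** Since $X$ has rank $p$, the alternative contains $\Theta_1^A$ for large enough $A$. Apply Theorem 3.1.

**Part 2.** Let the columns of $Q$ be an orthonormal basis of the range of $X$. Use the prior $\eta=\gamma Q\xi$, where $\xi\sim N(0,I_p)$ and $\gamma^2=2R_p/p$. It gives mass $1-o(1)$ to the alternative. With primes denoting an independent copy, the integrated likelihood ratio has null second moment
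$$\mathbb E\prod_i(1+\mu_i\mu_i')\le\mathbb E\exp\langle\mu,\mu'\rangle.$$
Given $\xi'$, the exponent is an odd function of $\xi$ with Lipschitz constant at most $C\gamma^2\|\xi'\|_2$. By Gaussian concentration the second moment is at most
$$\mathbb E\exp(C\gamma^4\|\xi'\|_2^2)=(1-2C\gamma^4)^{-p/2}\to1.$$
Thus the mixture and the null are at total variation distance $o(1)$.

**Part 3.** Put $R=\|\eta\|_2^2$ and $m=\Gamma\mu$. Here $D=\sum_{i=1}^n\phi(\eta_i)\le R$.

*Step 1: variances.* Since $\Gamma$ has zero diagonal, both $T_2$ and $T_4$ are multilinear in $z$. For a multilinear $T$, the Efron–Stein inequality gives $\operatorname{Var}T\le\mathbb E\|\nabla T\|_2^2$. Let $\kappa=CL^2$ bound $\|\Gamma\|$. Then
$$\operatorname{Var}_\beta T_2\le4\kappa^2n\le CL^4p.\tag{A.4}$$

The identity $\partial\mathsf e_4(u)/\partial u_j=\sum_{l=0}^3(-u_j)^l\mathsf e_{3-l}(u)$ gives
$$\frac{\partial T_4}{\partial z_j}=24\sum_{l=0}^3(-z_j)^l\sum_i\Gamma_{ij}^{\,l+1}\mathsf e_{3-l}(u^{(i)}).$$
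The operator norm is submultiplicative under entrywise products, so the matrix with entries $\Gamma_{ij}^{\,l+1}$ has norm at most $\kappa^{l+1}$.

For $l\le3$, Newton's identities give $|\mathsf e_l(u)|\le C(|\sum_ju_j|+\|u\|_2)^l$. We have $\|u^{(i)}\|_2\le\kappa$, and Hoeffding's inequality gives $\mathbb E|\sum_ju_j^{(i)}-m_i|^6\le C\kappa^6$. Therefore $\mathbb E\,\mathsf e_l(u^{(i)})^2\le C(|m_i|+\kappa)^{2l}$, and
$$\operatorname{Var}_\beta T_4\le C\kappa^2\sum_i(|m_i|+\kappa)^6\le C\big(L^{16}p+L^4\|m\|_4^6\big).\tag{A.5}$$
Under the null both statistics have mean zero and $m=0$. The Moment Test thus has type I error $O(L^{-2})$.

*Step 2: reduction to small $D$.* Suppose $R\ge L^{22}\sqrt p$. If $D\ge p/L^{19}$, Lemma 5.1 applies. Assume from now on that $D<p/L^{19}$.

At most $D$ coordinates of $\eta$ exceed $1$ in magnitude. Applying Cauchy–Schwarz separately to these and to the others gives $\|\eta\|_1\le\sqrt{DR}+\sqrt{nD}$. Since $\eta\in\ker G$, Lemma 4.3 yields $D\ge c\min(R,n)/L^3$. Our assumption on $D$ then forces $R\le n$, so
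$$D\ge cR/L^3.\tag{A.6}$$

*Step 3: a dichotomy.* Put $\delta=a\eta-\mu$. Since $\Gamma\eta=-\eta$ and $\Gamma$ is symmetric,
$$a\langle\eta,\mu\rangle=-a\langle\eta,m\rangle=-\langle\mu,m\rangle-\langle\delta,m\rangle.$$
Now $\langle\mu,m\rangle=\mathbb E_\beta T_2$. By (A.2), $\langle\eta,\mu\rangle\ge cD$ and $\|\delta\|_{4/3}\le CR^{3/4}$. Hölder's inequality and (A.6) give
$$cR/L^3\le-\mathbb E_\beta T_2+CR^{3/4}\|m\|_4.$$
Consequently,
$$-\mathbb E_\beta T_2\ge cR/L^3\qquad\text{or}\qquad\|m\|_4^4\ge cR/L^{12}.\tag{A.7}$$
In the first case $-\mathbb E_\beta T_2\ge cL^{19}\sqrt p$, and (A.4) shows that the test rejects with probability tending to one.

*Step 4: the second case.* With $P_l=\sum_ju_j^l$, we have
$$24\mathsf e_4(u)=P_1^4-6P_1^2P_2+3P_2^2+8P_1P_3-6P_4\ge\tfrac12P_1^4-CP_2^2,$$
by $|P_3|\le P_2^{3/2}$, $P_4\le P_2^2$ and Young's inequality. By multilinearity, $\mathbb E_\beta T_4$ is $T_4$ evaluated at $z=\mu$. For its $i$th summand, $P_1=m_i$ and $P_2=\sum_j\Gamma_{ij}^2\mu_j^2\le CL^3D/p$. Hence
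$$\mathbb E_\beta T_4\ge\tfrac12\|m\|_4^4-\frac{CL^6D^2}p\ge\tfrac12\|m\|_4^4-\frac{CR}{L^{13}}.$$
In the second case of (A.7), this is at least $\frac14\|m\|_4^4\ge cL^{10}\sqrt p$. By (A.5), the standard deviation of $T_4$ is $o(\|m\|_4^4)$. The test again rejects with probability tending to one. All bounds are uniform in $\beta$. ∎

### A.6. Proof of Corollary 6.2

Take $\nu=\lceil L^2\rceil$ and
$$X=\sqrt{\frac r3}\begin{pmatrix}U\\ \nu^{-1/2}F_\nu\\ \nu^{-1/2}F_\nu\end{pmatrix}.$$
The column norms and the number of rows are as claimed. Let $s=\|\beta\|_0\ge k$.

If $s>s_0\asymp p/L^6$, the linear predictor on the first group of rows has squared norm at least
$$s_0rA^2/3\ge cp^{1/2+\alpha}/L^6\ge L^{22}\sqrt p,$$
so Theorem 6.1 applies to those rows.

If $s\le s_0$, use $\sum_iz_iz_i'$, where $z_i$ and $z_i'$ come from corresponding rows of the two copies of $F_\nu$. Its null mean is zero, and its variance is always at most $p/L^2$. There are at least $s\nu/4$ private rows, so by (A.2) its mean is at least
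$$cs\nu\min(rA^2/\nu,1)\ge c\min(\sqrt p,k\nu)=c\sqrt p.$$
Rejecting when it exceeds $\sqrt{p/L}$ has vanishing errors of both types. Combining the two procedures proves the corollary. ∎

### A.7. Proof of Theorem 6.3

Each column of $F_\nu$ shares a row with at most $N=p^{o(1)}$ columns, itself included. Hence, under any $\beta$, the variance of any partial sum of $S(\tau)$ is at most $N$ times its mean. Chebyshev's inequality and a union bound show that Higher Criticism has type I error $O(L^{-3/2})$.

Let $J$ be the support of $\beta\in\Theta_k^A$, and let $s=|J|$. If $s>s_0$, the identity rows give
$$D\ge s_0\min(A^2,1)\ge\frac p{2r^3L^2}\ge\frac{L^3p}w,$$
and Lemma 5.1 applies. Assume from now on that $k\le s\le s_0$.

*Step 1: the threshold.* Put $\lambda=a^2t>\rho^*(\alpha)$. Decreasing $t$ enlarges the alternative, so we may assume that $\lambda$ lies in the range below. Choose $x$ as indicated.

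| Sparsity | Range of $\lambda$ | Choice of $x$ |
|---|---|---|
| $1/2<\alpha<3/4$ | $(\alpha-1/2,\ 1/4)$ | $x=4\lambda$ |
| $3/4\le\alpha<1$ | $(\rho^*(\alpha),\ 1)$ | $x=1$ |
| $\alpha=1$ | $(1,\ 2)$ | $x=(1+\lambda)/2$ |

Let $\tau=\lceil\sqrt{2x\log p}\,\rceil$. By Hoeffding's inequality, $q=q(\tau)\le2p^{-x}$.

*Step 2: a good column.* A good $j\in J$ has at least $\nu'=\nu-\lceil9L\rceil$ private rows. The number of its private rows on which $z_i=\operatorname{sign}(\beta_j)$ stochastically dominates $Y\sim\operatorname{Bin}(\nu',\theta(A))$. Whatever happens on the other rows, $|W_j|>\tau$ once this number reaches $j_0=\lfloor(\nu+\tau\sqrt\nu)/2\rfloor+1$. Because $\nu\gg L$,
$$\frac{j_0}{\nu'}=\frac12+(1+o(1))\sqrt{\frac{x\log p}{2\nu}},\qquad 
\theta(A)=\frac12+(1+o(1))\sqrt{\frac{\lambda\log p}{2\nu}}.$$
Put $q_1=\mathbb P(Y\ge j_0)$.

If $\alpha=1$, then $x<\lambda$, so $q_1\to1$ by Hoeffding's inequality. Also $x>1$, so $pq+L\sqrt{Npq}\to0$ and a single exceedance causes rejection. Since $J$ contains a good column, this case is complete.

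If $\alpha<1$, we use the standard bound
$$\mathbb P(Y=j_0)\ge(\nu'+1)^{-1}\exp\{-\nu'\operatorname{KL}(j_0/\nu'\,\|\,\theta(A))\}.$$
The Bernoulli divergence satisfies $\operatorname{KL}(u\|v)=(2+o(1))(u-v)^2$ as $u,v\to1/2$. Since $\nu=p^{o(1)}$,
$$q_1\ge p^{-(\sqrt x-\sqrt\lambda)^2-o(1)}.$$
It follows that, for some fixed $\varepsilon>0$,
$$\min\Big\{\frac{q_1}q,\ kq_1,\ \frac{kq_1}{\sqrt{pq}}\Big\}\ge p^\varepsilon.\tag{A.8}$$
Indeed, for $\alpha<3/4$ the three exponents are at least $3\lambda$, $1-\alpha-\lambda$ and $\frac12-\alpha+\lambda$, up to $o(1)$. For $\alpha\ge3/4$, the first is at least $1-(1-\sqrt\lambda)^2$ and the other two are at least $1-\alpha-(1-\sqrt\lambda)^2$, again up to $o(1)$. All of these are positive.

*Step 3: counting exceedances.* At least $p-Ns$ columns share no row of $F_\nu$ with $J$, and their statistics have the null distribution. With probability at least $1-L^{-2}$, they contribute at least
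$$pq-Nsq-L\sqrt{Npq}$$
to $S(\tau)$. The good columns contribute a count with mean at least $sq_1/2$. By Chebyshev's inequality, this count is at least $sq_1/4$ with probability at least $1-8N/(sq_1)$, which tends to one by (A.8).

Since $s\ge k$ and $N=p^{o(1)}$, (A.8) also gives
$$sq_1/4>Nsq+2L\sqrt{Npq}$$
for large $p$. The test therefore rejects with probability tending to one, uniformly in $\beta$. ∎

### A.8. Proof of Theorem 6.4

The lower bound follows from Theorem 3.1. For the upper bound take $\nu=\lceil L^2\rceil$ and $r=\nu+2$. Then $b=L-24\log_2L+O(1)$, so POOL$(r)$ has the stated number of rows. We combine the Parity and Higher Criticism Tests. Their type I errors do not depend on the link and were bounded above. Let $\theta(-A)\le1/p$, $\beta\in\Theta_1^A$ and $s=\|\beta\|_0$.

Suppose $s\le s_0$, and take a good column $j$. With probability at least $1-\nu/p$, all its private rows have $z_i=\operatorname{sign}(\beta_j)$. On this event
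$$|W_j|\ge\frac{\nu-18L}{\sqrt\nu}>\lceil2\sqrt{\log p}\,\rceil.$$
At this threshold $q(\tau)\le2p^{-2}$, so one exceedance causes rejection.

Suppose $s>s_0$. At least $s_0/L$ groups contain a nonzero coefficient. The parity block of each such group has a row with $\sigma_i\eta_i\le-A$. This is an identity row if the group has a negative coefficient, and the row of $\Pi$ otherwise. For these blocks $\mathbb E_\beta V_B\le2^b\theta(-A)\le1/2$, and for all other blocks $\mathbb E_\beta V_B=1$. Thus
$$\mathbb E_\beta T_{\rm P}\ge\frac{s_0}{2L}\ge\frac{2Lp}w,$$
and case 1 of Lemma 5.1 completes the proof. ∎
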